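# Online Learning with Delays in Place of Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Quanrud and Khashabi [1] showed that `follow-the-perturbed-leader` with a perturbation of width $r$ has regret $O(r+D/r)$, where $D$ is the total delay. We ask how far the perturbation can be reduced when the delays are i.i.d., finite with positive probability, and independent of linear costs that are fixed in advance. In fixed dimension, for every such delay distribution and every width $0\le r\le T$, we determine the algorithm's worst-case expected regret up to logarithmic factors and a constant rescaling of the horizon $T$. It follows that plain `follow-the-leader` has sublinear regret if and only if the mean delay is *infinite*. For delays with tail $k^{-\alpha}$, $0<\alpha<1$, its regret is $\tilde\Theta(T^{1-\alpha(1-\alpha)/2})$, which is $\tilde\Theta(T^{7/8})$ at $\alpha=1/2$. No distribution of almost surely finite delays gives it an exponent below $7/8$.

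## 1 Introduction

Suppose that each morning we choose one of two roads, and that reports on the traffic reach us some days later. The obvious rule is to take the road that looks better in the reports received so far. This is `follow-the-leader`, and when reports are prompt it fails badly. Traffic that alternates between the roads keeps us on the wrong one, and our *regret*, the excess of our loss over that of the best fixed choice, grows linearly in the number of rounds $T$.

The classical repair, due to Hannan [2] and to Kalai and Vempala [3], adds random noise of width $r$ to the totals. Quanrud and Khashabi [1, Theorem 3.1] proved that this repair survives arbitrary delays. If the delays sum to $D$, the expected regret is $O(r+D/r)$ (their $\epsilon$ is our $1/r$). The bound asks for more noise as the delays grow, and it says nothing at $r=0$. Against adversarial delays the noise is indispensable, since the adversary may choose not to delay at all. Random delays, however, are themselves a source of noise. Can they do the work of the perturbation?

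Most work on delayed feedback treats delay purely as a cost. Weinberger and Ordentlich [4] settled constant delays, and Joulani *et al.* [5, 6] gave reductions for variable ones. The $\sqrt D$ rate can be improved by skipping very late rounds, as in Zimmert and Seldin [7] and Ryabchenko *et al.* [8]. Gatmiry and Schneider [9] found the minimax regret for two actions, up to a constant, for every delay sequence known in advance. These results rely on a learner that is explicitly regularized or randomized.

A separate line of work draws the perturbation from the data. Van Erven *et al.* [10] analyze dropout for experts. Closest to us, Li and Tewari [11] keep each past round with probability $1/2$ and follow the leader of the kept rounds. They prove regret $O(N^2\sqrt{T\log\log T})$ for $N$ actions. In our language, this is the case where the delay is $1$ or $\infty$ with equal probability. The noise in that model is permanent, and no feedback is ever stale. When all feedback eventually arrives, the noise keeps dissolving, and the delays that create it also make the leader lag behind the costs. We know of no earlier sublinear bound for the unperturbed leader against arbitrary costs in that situation.

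We use the following notation. The delays $d_1,d_2,\dots$ are independent copies of a variable $d\in\{1,2,\dots\}\cup\{\infty\}$. As in [1], the cost vector $c_t$ is usable from round $t+d_t$ on. The costs are arbitrary, but are fixed before the delays are drawn. We assume throughout that $\mathbf P[d<\infty]>0$. Let $k_0$ be the smallest possible delay and $p=\mathbf P[d=k_0]$. Write $\mathbf E[X;A]$ for $\mathbf E[X\mathbf 1_A]$, and set

$$\sigma=\sigma_T=\sqrt{\mathbf E\min\{d,T\}},\qquad \lambda=r+\sigma,\qquad \Phi_T(w)=T\cdot\mathbf E\big[\min\{1,d/w\};\ d\le T\big].$$

Note that $\sigma^2=\sum_{i=0}^{T-1}\mathbf P[d>i]$ and $1\le\sigma\le\sqrt T$. If delays are capped at $T$, then $\sigma^2=\mathbf E[D]/T$.

In this paper, we show that in fixed dimension and for $0\le r\le T$, the worst-case expected regret of the algorithm of [1] is

$$r+\Phi_T(r+\sigma),$$

up to logarithmic factors, constants depending on $p$, and a constant rescaling of the horizon. Thus the delays supply a free perturbation of width $\sigma$, and the charge for each delay saturates at the total width. At $r=0$ we obtain the infinite-mean criterion and the exponent $7/8$. Our lower bounds concern this algorithm. They are not minimax bounds over all learners.

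**Paper organization** Section 2 proves the upper bound, and Section 3 constructs costs that match it. Section 4 derives the criterion and the exponents. Section 5 lists what remains open. In Sections 2 and 3, hidden constants depend only on $p$.

## 2 Perturbing the leader with delays

**Online linear optimization** We keep the normalization of [1]. The domain $K\subset\mathbb R^n$ is nonempty and compact with $L_1$-diameter at most $1$, and $\|c_t\|_1\le1$. Both bounds then also hold in the Euclidean norm. Fix a measurable choice $M(u)\in\arg\min_{x\in K}u\cdot x$.

**Following the delayed leader** In round $t$, the algorithm plays

$$x_t=M(c_0+S_t),\qquad S_t=\sum_{s:\,s+d_s\le t}c_s,$$

where $c_0$ is uniform on $[0,r]^n$ and independent of the delays. The case $r=0$ is `follow-the-leader`. The worst-case expected regret is

$$R(T)=\sup_{c_1,\dots,c_T}\ \max_{y\in K}\ \sum_{t=1}^T\mathbf E[c_t\cdot(x_t-y)].$$

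It is the same whether $c_0$ is drawn once or afresh in each round, so we draw it once.

**Theorem 2.1.** *Let $r\ge0$, $T\ge k_0$, and $\Lambda=n\log_2^2(2\sigma)$. With i.i.d. delays and costs fixed in advance,*

$$R(T)=O\big(r+\Phi_T(\lambda/\Lambda)\big)=O\big(r+\Lambda\,\Phi_T(\lambda)\big).$$

For $r>0$ we have $\Phi_T(\lambda)\le T\sigma^2/r$, which is the expectation of the term $D/r$ from [1] with capped delays. Unlike that term, $\Phi_T(\lambda)$ stays meaningful at $r=0$. The domain may be infinite or exponentially large.

The difficulty is that the noise is discrete and lies in directions chosen by the adversary. We measure stability by how poorly the leader for $u$ does once the costs move by $v$:

$$B(u;v)=(u+v)\cdot\big(M(u)-M(u+v)\big)=\max_{y\in K}\,(u+v)\cdot(M(u)-y).$$

As a function of $v$, this is nonnegative, convex, $1$-Lipschitz in the Euclidean norm, and zero at $v=0$. Taking $y=M(u+w)$ in the maximum shows that, for all vectors $w,c$ and all $k>0$,

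$$c\cdot\big(M(u)-M(u+w)\big)\le B(u;w+kc)/k.\tag{1}$$

The first lemma says that the leader is stable in any direction that is well represented in the noise. Its proof resamples a small fraction of the coins, in the spirit of Peres's bound on the noise sensitivity of weighted majority [12].

**Lemma 2.2.** *Let $X=u+\sum_j\xi_jc_j$, where $u$ is fixed, $\|c_j\|_2\le1$, and the $\xi_j$ are finitely many independent Bernoulli variables with means $\pi_j$. Put $w_j=\min\{\pi_j,1-\pi_j\}$, and assume $\sum_jw_j\le\sigma^2$. Let $\|c\|_2\le1$ and $0<N\le\sigma^2$. Suppose that every $\theta$ with $\|\theta\|_2\le1$ and $\theta\cdot c\ge2/\sigma$ satisfies*

$$\sum_jw_j\min\Big\{1,\frac{(\theta\cdot c_j)^2}{(\theta\cdot c)^2}\Big\}\ge N.$$

*Then $\mathbf E\,B(X;\ell c)\le66\,\ell^2\sigma/N$ for all $\ell\ge1$.*

*Proof.* Let $\kappa=32\ell^2/N$. If $\kappa>1/2$, then $B(X;\ell c)\le\ell\le8\ell^2/\sqrt N\le8\ell^2\sigma/N$. So assume $\kappa\le1/2$.

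Resample each $\xi_j$ independently with probability $\kappa$, and call the new sum $X+\Delta$. It has the same law as $X$, and $\mathbf E[\Delta\mid\xi]=-\kappa(X-\mathbf EX)$. Also $\mathbf E\|X-\mathbf EX\|_2^2\le\sigma^2$. Hence, for any fixed $y\in K$,

$$\mathbf E\,B(X;\Delta)=\mathbf E[\Delta\cdot M(X)]=-\kappa\,\mathbf E\big[(X-\mathbf EX)\cdot(M(X)-y)\big]\le\kappa\sigma.\tag{2}$$

Now condition on $\xi$. Set $\theta=M(X)-M(X+\ell c)$, $a=\theta\cdot c$, and $\beta=-X\cdot\theta\ge0$. Then $B(X;\ell c)=\ell a-\beta$. If $a<2/\sigma$, this is at most $2\ell/\sigma$.

Suppose instead that $a\ge2/\sigma$. We have $\theta\cdot\Delta=\sum_j\zeta_ja_j$, where $|a_j|=|\theta\cdot c_j|$ and the $\zeta_j$ are independent Bernoulli variables with means in $[\kappa w_j,1/2]$. Let $Y=\sum_j(\zeta_j-\mathbf E\zeta_j)a_j$, and let $Y'$ be the same sum with each $a_j$ clipped to $[-a,a]$.

Clipping multiplies independent centered summands by factors in $[0,1]$. The expected absolute value is convex in these factors, and by Jensen's inequality deleting summands cannot increase it. So $\mathbf E|Y|\ge\mathbf E|Y'|$. By hypothesis, the variance $v$ of $Y'$ is at least $\kappa Na^2/2=16\ell^2a^2$. Its summands are bounded by $a$, so $\mathbf EY'^4\le3v^2+a^2v\le4v^2$. Hölder's inequality gives $\mathbf E|Y'|\ge\sqrt v/2$. Therefore $\mathbf EY_+=\frac12\mathbf E|Y|\ge\ell a$.

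Since $B(X;\Delta)\ge(\theta\cdot\Delta-\beta)_+\ge(\theta\cdot\Delta)_+-\beta$, we get

$$\mathbf E[B(X;\Delta)\mid\xi]\ge\ell a-\beta-\kappa\|X-\mathbf EX\|_2.$$

In both cases, then,

$$B(X;\ell c)\le\mathbf E[B(X;\Delta)\mid\xi]+\kappa\|X-\mathbf EX\|_2+2\ell/\sigma.$$

By (2), the expectation is at most $2\kappa\sigma+2\ell/\sigma\le66\ell^2\sigma/N$. ∎

Next we show that most cost vectors are well represented. Call $\theta$ a *witness* for round $q$ if $\|\theta\|_2\le1$ and $\theta\cdot c_q\ge2/\sigma$. Define

$$N_q=\inf_{\text{witnesses }\theta}\ \sum_{j=1}^q\mathbf P[d>q-j]\min\Big\{1,\frac{(\theta\cdot c_j)^2}{(\theta\cdot c_q)^2}\Big\},\qquad\nu_q=\frac{\sigma}{N_q+\sigma},$$

with $N_q=\sigma^2$ if there is no witness. In every case $N_q\le\sigma^2$. The bucketing in the next proof is adapted from Russo and Van Roy's eluder dimension argument [13].

**Lemma 2.3.** *For every cost sequence, $\sum_{q=1}^T\nu_q=O(\Lambda T/\sigma)$.*

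*Proof.* For $L\in[T]$, define $N_q^L$ like $N_q$, with the weight $\mathbf P[d>q-j]$ replaced by $\mathbf 1[L>q-j]$. Set $N_q^L=L$ if there is no witness. We first prove

$$\sum_{q=1}^T\frac1{N_q^L+L/\sigma}=O(\Lambda T/L).\tag{3}$$

Cut $[T]$ into at most $2T/L$ intervals of length at most $L$, and fix one of them. Its rounds without a witness contribute at most $1$ in total. Scan the other rounds in order and place them in buckets $1,2,\dots$, as follows. A bucket with current contents $J$ has the matrix $G_J=\sigma^{-2}I+\sum_{j\in J}c_jc_j^\top$. Round $q$ goes into the first bucket with $c_q^\top G_J^{-1}c_q>1$. An empty bucket qualifies, because $\|c_q\|_2\ge2/\sigma$.

Each insertion at least doubles $\det G_J$. Comparing the determinant with the trace, a bucket of size $nx$ satisfies $2^x\le1+x\sigma^2\le2\sigma^22^{x/2}$. So every bucket has at most $4n\log_2(2\sigma)$ elements.

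Suppose $q$ goes into bucket $i$, and let $\theta$ be a witness for $q$. Each of the $i-1$ buckets $J$ that rejected $q$ satisfies $(\theta\cdot c_q)^2\le\theta^\top G_J\theta$, and hence $\sum_{j\in J}(\theta\cdot c_j)^2\ge\frac34(\theta\cdot c_q)^2$. Each such bucket contributes at least $3/4$ to the sum defining $N_q^L$, and $q$ itself contributes $1$. Thus $N_q^L\ge3i/4$. The interval therefore contributes at most

$$1+4n\log_2(2\sigma)\sum_{i=1}^L\frac1{3i/4+L/\sigma}\le1+\tfrac{16}3n\log_2(2\sigma)\ln(1+\sigma)=O(\Lambda),$$

which proves (3).

Now let $L=\min\{d,T\}$ be random. Then $\mathbf EL=\sigma^2$ and $N_q\ge\mathbf EN_q^L$, so $N_q+\sigma\ge\mathbf E[N_q^L+L/\sigma]$. By Cauchy–Schwarz,

$$\frac{\sigma^4}{N_q+\sigma}\le\mathbf E\Big[\frac{L^2}{N_q^L+L/\sigma}\Big].$$

Summing over $q$ and applying (3) gives $\sigma^3\sum_q\nu_q=O(\Lambda T\sigma^2)$. ∎

As in [1, 6], we account for feedback in its order of arrival. Call a round $s\in[T]$ *counted* if $d_s\le T$. Extend $S_t$ to all $t\le2T$ by summing only over counted rounds, which changes nothing for $t\le T$. Extend $x_t=M(c_0+S_t)$ accordingly. For $k\le T$ with $\mathbf P[d=k]>0$, define the *delay term*

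$$\Psi_k=\sum_{s=1}^T\mathbf E\big[c_s\cdot(x_s-x_{s+k})\mid d_s=k\big].$$

**Lemma 2.4.** *If $k\le\sigma$, then $\Psi_k\le O(\Lambda kT/\sigma)+T\,\mathbf P[\sigma<d\le T]$.*

*Proof.* Fix $s$ and condition on $d_s=k$. The difference $S_{s+k}-S_s$ sums the counted rounds $q$ with $s<q+d_q\le s+k$. Let $Q_s$ contain those with $d_q\le\sigma$, and call the others *late*. The expected number of late rounds is at most $k\,\mathbf P[\sigma<d\le T]$. The set $Q_s$ contains $s$ and, in expectation, at most $k$ other rounds. Every $q\in Q_s$ has $|q-s|<\sigma$.

Let $\mathcal I$ be the multiset consisting of $Q_s$ and $k$ further copies of $s$. Put $\ell=|\mathcal I|$ and $X=c_0+S_s$. By (1), the Lipschitz property, and convexity,

$$c_s\cdot(x_s-x_{s+k})\le\frac1{k\ell}\sum_{q\in\mathcal I}B(X;\ell c_q)+\frac{\#\{\text{late rounds}\}}k.\tag{4}$$

Condition further on $c_0$ and on all $d_j$ with $j>s-\sigma$. This fixes $\mathcal I$. It leaves $X$ in the form of Lemma 2.2, with $\xi_j=\mathbf 1[d_j\le s-j]$ for $j\le s-\sigma$. Since $s-j\ge\sigma\ge k_0$, we have

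$$p\,\mathbf P[d>s-j]\le w_j\le\mathbf P[d>s-j].$$

In particular $\sum_jw_j\le\sigma^2$.

Fix $q\in\mathcal I$ and let $h=\lceil\sigma\rceil$. In the sum defining $N_q$, replacing $\mathbf P[d>q-j]$ by $\mathbf P[d>q-j+h]$ loses at most $h$, by telescoping. Deleting the indices $j>s-\sigma$ loses at most $2h$ more. The remaining weights are at most $\mathbf P[d>s-j]$. So for every witness for $q$, the sum in Lemma 2.2 is at least $p(N_q-6\sigma)$.

If $N_q\ge12\sigma$, apply that lemma with $N=pN_q/2$. Otherwise use $B(X;\ell c_q)\le\ell\le13\ell\nu_q$. Either way, the conditional expectation of $B(X;\ell c_q)$ is $O(\ell^2\nu_q)$. The first term of (4) thus has expectation $O(1/k)\cdot\mathbf E[\ell\sum_{q\in\mathcal I}\nu_q]$.

The events $\{q\in Q_s\}$ for $q\ne s$ are independent. So $\ell$ has mean at most $2k+2\le4k$, even conditioned on any one of them. Hence

$$\mathbf E\Big[\ell\sum_{q\in\mathcal I}\nu_q\Big]\le4k\Big((k+1)\nu_s+\sum_{q\ne s}\mathbf P[q\in Q_s]\,\nu_q\Big).$$

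An arrival time lies in at most $k$ windows $(s,s+k]$, so $\sum_{s\ne q}\mathbf P[q\in Q_s]\le k$. Summed over $s$, the last display is therefore at most $12k^2\sum_q\nu_q$. Lemma 2.3 finishes the proof. ∎

*Proof of Theorem 2.1.* The `be-the-leader` inequality [3] states that $\sum_tv_t\cdot M(v_1+\dots+v_t)\le\sum_tv_t\cdot y$ for any vectors $v_t$ and any $y\in K$. Apply it to $c_0,S_2-S_1,\dots,S_{2T}-S_{2T-1}$. This gives

$$\sum_{s\text{ counted}}c_s\cdot(x_{s+d_s}-y)\le c_0\cdot(y-x_1)\le r.$$

The point $x_s$ is independent of $d_s$. So, as in [11], the counted rounds form an unbiased sample of the regret, and

$$\mathbf P[d\le T]\sum_{s=1}^T\mathbf E[c_s\cdot(x_s-y)]\le r+\sum_{k\le T}\mathbf P[d=k]\,\Psi_k.\tag{5}$$

Here $\mathbf P[d\le T]\ge p$, and always $\Psi_k\le T$.

If $r\ge\sigma$, we use [1, Lemma 3.3]: for fixed $u,v,c$,

$$\mathbf E\big[c\cdot(M(c_0+u)-M(c_0+v))\big]\le\|c\|_\infty\|u-v\|_1/r.$$

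Given $d_s=k$, at most $k+1$ vectors arrive in $(s,s+k]$ in expectation. So $\Psi_k\le T\min\{1,4k/\lambda\}$, and (5) gives the theorem.

If $r<\sigma$, then $\lambda<2\sigma$. Use Lemma 2.4 for $k\le\sigma$, together with $\Psi_k\le T$ for all $k$. The sum on the right of (5) is then at most $O(\Phi_T(\lambda/\Lambda))+2T\,\mathbf P[\sigma<d\le T]$. The last term is at most $4\Phi_T(\lambda)\le4\Phi_T(\lambda/\Lambda)$. ∎

## 3 Misleading the late leader

**Two actions** For the lower bound, let $K=\{-\frac12,\frac12\}$, with scalar costs in $[-1,1]$. This game embeds in every dimension along a coordinate axis. Apart from ties, the algorithm plays $2x_t=-\operatorname{sign}(c_0+S_t)$.

**Theorem 3.1.** *There is an integer $C$, depending only on $p$, such that in the two-action game with i.i.d. delays, for all $T\ge1$ and $0\le r\le T$,*

$$R(CT)=\Omega\Big(r+\frac{\Phi_T(r+\sigma_T)}{\log(2T)}\Big).$$

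The construction has two parts. The adversary first plants a uniformly random offset in the total cost. Averaged over this offset, the learner's decision is a *linear* function of the later feedback, except on a rare event. The adversary then moves the total up and down in tents with independent signs. Linearity lets us compute the effect of each delay value separately, and none of these values helps the learner over a complete tent.

Write $b(L)=\mathbf E[d;\ d\le L]$.

**Lemma 3.2.** *There is a constant $A$, depending only on $p$, such that the following holds in the two-action game. If $L$ and $H$ are positive integers with*

$$A\big(L+r+\sigma\sqrt{\ln(2\sigma)}\big)\le H\le T/10,$$

*then $R(T)\ge T\,b(L)/(24H)$.*

*Proof.* Zero costs give $R(T)\ge0$, so we may assume $L\ge k_0$. Then $b(L)\ge p$ and $f:=\mathbf P[d\le L]\ge p$. Put $z=pH/2$. For $A$ large enough,

$$z\ge2(L+r+\sigma),\qquad H\ge\frac{64}p,\qquad e^{-pH/8}+2\exp\Big(-\frac{z^2}{8\sigma^2+4z/3}\Big)\le H^{-4}.\tag{6}$$

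For the last condition, write $H=x\sigma$. Then $x\ge A\sqrt{\ln(2\sigma)}$ and $\ln H\le\ln x+x^2/A^2$. So both $H^2/\sigma^2$ and $H$ exceed any prescribed multiple of $\ln H$ once $A$ is large.

*The costs.* We draw the costs at random, independently of the delays and of $c_0$. Some fixed sequence then does at least as well for the adversary as the average. Let $U$ be uniform on $[-1,1]$, and let $J=\lfloor(T-H-2L)/(2L)\rfloor\ge T/(4L)$. Let $\chi_1,\dots,\chi_{J+1}$ be independent fair signs. The costs are, in order:

1. $U$ for $H$ rounds, then $0$ for $L$ rounds;
2. for each $i\le J$, a *tent*, consisting of $\chi_i$ for $L$ rounds and then $-\chi_i$ for $L$ rounds;
3. a half tent, consisting of $\chi_{J+1}$ for $L$ rounds, and then $0$ until round $T$.

We estimate twice the regret. The best fixed point contributes $\mathbf E|HU+L\chi_{J+1}|=H/2+L^2/(2H)$. The learner's first $H$ rounds contribute at least $-H\,\mathbf E|U|=-H/2$. Thus

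$$2R(T)\ge\frac{L^2}{2H}+\sum_{t>H+L}\mathbf E[2c_tx_t].\tag{7}$$

*Linearizing the learner.* For $t>H+L$, write $c_0+S_t=UZ_t+V_t$, where $Z_t$ counts the delivered costs among the first $H$. The variables $U$ and $Z_t$ and the pair $(c_t,V_t)$ are independent. The count $Z_t$ is nondecreasing in $t$, is at most $H$, and stochastically dominates $\mathrm{Bin}(H,f)$.

Given the signs, $V_t-c_0$ is a sum of independent terms, each within $1$ of its mean, with total variance at most $\sigma^2$. Its conditional mean is

$$\sum_{k<\infty}\mathbf P[d=k]\sum_{H<s\le t-k}c_s,\tag{8}$$

which lies in $[-L,L]$. By the Chernoff and Bernstein inequalities and (6), the event $\{Z_t\ge z,\ |V_t|\le z\}$ fails with probability at most $H^{-4}$.

On this event, the average of $2x_t$ over $U$ is exactly $-V_t/\max\{Z_t,z\}$. Off the event, the two quantities differ by at most $1+|V_t|/z$, whose $L_2$-norm is at most $2$. Cauchy–Schwarz gives

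$$\mathbf E[2c_tx_t]\ge-\eta_t\,\mathbf E[c_tV_t]-\frac2{H^2},\qquad\text{where }\ \eta_t=\mathbf E\frac1{\max\{Z_t,z\}}.\tag{9}$$

The sequence $\eta_t$ is nonincreasing. Since $\mathbf E[1/(1+\mathrm{Bin}(H,f))]\le1/((H+1)f)$, it satisfies

$$\frac1H\le\eta_t\le\Big(1+\frac1z\Big)\mathbf E\frac1{Z_t+1}\le\frac{1+1/z}{Hf}.\tag{10}$$

*One tent.* Let $g(\tau)=\max\{0,\min\{\tau,2L-\tau\}\}$, and suppose $t$ is the $\tau$th round of its tent. Earlier tents and $c_0$ are uncorrelated with $c_t$. By (8),

$$-\mathbf E[c_tV_t]=\mp\sum_k\mathbf P[d=k]\,g(\tau-k),$$

with the minus sign for $\tau\le L$ and the plus sign for $\tau>L$. Over the first half of the tent these terms sum to $-G$, for some $0\le G\le fL^2/2$. Over the whole tent they sum to $W=\sum_k\mathbf P[d=k]W_k$, where

$$W_k=\sum_{\tau=L+1}^{2L}g(\tau-k)-\sum_{\tau=1}^Lg(\tau-k).$$

For $k>L$ the second sum vanishes, so $W_k\ge0$. For $k\le L$,

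$$W_k=L^2-\frac{k(k-1)}2-(L-k)(L-k+1)=L(2k-1)-\frac32k(k-1)\ge\frac{Lk}2.$$

Hence $W\ge L\,b(L)/2$.

*All tents.* Let $\eta^{(i)}$ be the value of $\eta_t$ in the first round of tent $i$, counting the half tent as number $J+1$. By monotonicity, tent $i\le J$ contributes at least $-\eta^{(i)}G+\eta^{(i+1)}(G+W)$ to $-\sum_t\eta_t\mathbf E[c_tV_t]$. The half tent contributes at least $-\eta^{(J+1)}G$. The terms in $G$ telescope. By (10), the total is at least

$$\frac{JW}H-\eta^{(1)}G\ge\frac{T\,b(L)}{8H}-\Big(1+\frac1z\Big)\frac{L^2}{2H}.$$

Combining this with (7) and (9),

$$2R(T)\ge\frac{T\,b(L)}{8H}-\frac{L^2}{2Hz}-\frac{2T}{H^2}.$$

We have $L\le z/2\le pT/40$ and $H\ge64/p$. So the two subtracted terms are at most $pT/(160H)$ and $pT/(32H)$. Since $b(L)\ge p$, the right side is at least $T\,b(L)/(12H)$. ∎

*Proof of Theorem 3.1.* For $r>0$, let every cost be $-1$. In round $t$ the algorithm errs whenever $c_0>t-1$, so

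$$R(T)\ge\sum_{t=1}^T\big(1-(t-1)/r\big)_+\ge r/2.\tag{11}$$

The same bound holds at horizon $CT$.

For the second term, let $\lambda=r+\sigma_T$ and $L_j=2^j\lceil\lambda\rceil$. Use $j=0$ and all $j\ge1$ with $L_{j-1}<T$. There are $O(\log(2T))$ such indices, and each has $L_j\le2T$. Splitting the range of $d$ at these points gives

$$\Phi_T(\lambda)\le2T\sum_jb(L_j)/L_j.$$

Apply Lemma 3.2 at horizon $CT$, with $L=L_j$ and the smallest integer $H_j$ allowed by its lower constraint. Since $H_j\le1+A\big(3T+\sqrt{CT\ln(2CT)}\big)$, the upper constraint $H_j\le CT/10$ holds for a large enough $C=C(p)$. Moreover $\sigma_{CT}\le\sqrt C\sigma_T$, so $H_j/L_j=O\big(1+2^{-j}\sqrt{\log(2T)}\big)$. Therefore

$$\Phi_T(\lambda)=O\Big(R(CT)\sum_jH_j/L_j\Big)=O\big(R(CT)\log(2T)\big).\qquad∎$$

*Remark* 3.3. For $r=0$, these lower bounds hold on every $K$ with at least two points, up to a factor depending on $K$. Choose a coordinate on which $K$ has width $\omega>0$, and put all costs on that coordinate. The leader sits at one of the two extremes unless the delivered sum is zero, and the proof allows any play between the extremes at ties. The bounds are simply multiplied by $\omega$.

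## 4 How late should the feedback be?

**Finite and infinite means** We now fix the delay distribution and the domain, and let $T$ grow. Constants may depend on both, and on $r$ when it is fixed.

**Theorem 4.1.** *Fix $r\ge0$, and let the delays be i.i.d. with $\mathbf P[d<\infty]>0$. If $\mathbf Ed=\infty$, then $R(T)=o(T)$ on every $K$. If $\mathbf Ed<\infty$, then $R(T)=\Omega(T)$ in the two-action game. In particular, on any $K$ with at least two points,* `follow-the-leader` *has sublinear regret if and only if $\mathbf Ed=\infty$.*

*Proof.* If $\mathbf Ed=\infty$, then $\sigma_T\to\infty$, and so $\lambda/\Lambda\to\infty$. Dominated convergence gives $\Phi_T(\lambda/\Lambda)=o(T)$, and Theorem 2.1 applies.

If $\mathbf Ed<\infty$, then $\sigma_T$ is bounded. For all large $T$, Lemma 3.2 applies with $L=k_0$ and a constant $H$. The last claim follows from Remark 3.3. ∎

**Power laws** A heavier tail gives more noise, but also more lag. For power laws the two effects can be balanced explicitly.

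**Theorem 4.2.** *Let the delays be i.i.d. with $\mathbf P[d>k]=\Theta(k^{-\alpha})$, where $0<\alpha<1$. On any $K$ with at least two points,* `follow-the-leader` *satisfies*

$$\Omega\big((\log T)^{-\alpha/2}\big)\le\frac{R(T)}{T^{1-\alpha(1-\alpha)/2}}\le O\big((\log T)^{2\alpha}\big).$$

*Proof.* Here $\sigma=\Theta(T^{(1-\alpha)/2})$ and $\Phi_T(w)=O(Tw^{-\alpha})$. Theorem 2.1 gives $R(T)=O(T(\Lambda/\sigma)^\alpha)$, which is the upper bound.

For a small enough constant $\delta>0$ and large $L$, we have $\mathbf P[\delta L<d\le L]=\Omega(L^{-\alpha})$. So $b(L)=\Omega(L^{1-\alpha})$. Apply Lemma 3.2 with $L=\lceil\sigma\sqrt{\ln(2\sigma)}\rceil$ and $H=\Theta(L)$. With Remark 3.3, this gives $R(T)=\Omega(TL^{-\alpha})$, which is the lower bound. ∎

**The best distribution** The exponent in Theorem 4.2 is smallest at $\alpha=1/2$, where it equals $7/8$. One might hope to do better with an irregular distribution, for example one with widely separated atoms. This is impossible.

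**Theorem 4.3.** *Fix $r\ge0$, and let the delays be i.i.d. and almost surely finite. In the two-action game, and for $r=0$ on any $K$ with at least two points,*

$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\ge\frac78.$$

*Proof.* Let $\gamma=\limsup_{L\to\infty}\log b(L)/\log L\in[0,1]$. We claim that $\sigma_T^2\le T^{\gamma+o(1)}$. This is immediate if $\gamma=1$. Otherwise, since $d$ is almost surely finite,

$$\sigma_T^2=b(T)+T\,\mathbf P[d>T]\le b(T)+\sum_{j\ge0}2^{-j}\,b(2^{j+1}T)=O(T^{\gamma'})$$

for every $\gamma'\in(\gamma,1)$.

Fix $\mu\in(\gamma,2)$. Let $L\to\infty$ along a sequence with $b(L)=L^{\gamma+o(1)}$, and set $T=\lceil L^{2/\mu}\rceil$. Then $\sigma_T\sqrt{\ln(2\sigma_T)}=o(L)$ and $L=o(T)$. So Lemma 3.2 applies with $H=\Theta(L)$, and

$$R(T)\ge T\,L^{\gamma-1+o(1)}=T^{1-\mu(1-\gamma)/2+o(1)}.$$

Letting $\mu$ decrease to $\gamma$ bounds the limit superior below by $1-\gamma(1-\gamma)/2\ge7/8$. Remark 3.3 covers general $K$ when $r=0$. ∎

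*Remark* 4.4. Almost sure finiteness is needed. If $0<\mathbf P[d=\infty]<1$ and $\mathbf E[d;\ d<\infty]<\infty$, then $\sigma=\Theta(\sqrt T)$. Theorem 2.1 then gives `follow-the-leader` regret $\tilde O(\sqrt T)$, in line with [11]. So losing feedback can be polynomially better for this algorithm than any fixed i.i.d. way of merely postponing it.

## 5 Conclusion

For i.i.d. delays, costs fixed in advance, and fixed dimension, the term $D/r$ in the bound of [1] can be replaced by $\Phi_T(r+\sigma)$. Up to logarithmic factors and a constant rescaling of the horizon, no analysis of the same algorithm can do better. The perturbation can be dropped exactly when the mean delay is infinite. If all feedback eventually arrives, the best exponent attainable without it is $7/8$.

We have not determined the exact logarithmic factors, or the best dependence on $n$ and $p$. It would also be interesting to treat the correlated delays produced by queues. A first-in, first-out queue always reveals a prefix of the costs, so it lacks the independent coins on which Lemma 2.2 relies.
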